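\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\t{^\top}
\def\ex{\mathbb{E}}
\def\cov{\mathrm{Cov}}
\def\var{\mathrm{Var}}
\def\sN{\mathsf{N}}
\def\cC{\mathcal{C}}
\def\cV{\mathcal{V}}
\def\eeta{\boldsymbol{\eta}}
\def\bbeta{\boldsymbol{\beta}}
\def\nnu{\boldsymbol{\nu}}
\def\pphi{\boldsymbol{\varphi}}
\def\PPhi{\boldsymbol{\Phi}}
\def\hh{\mathbf{h}}
\def\xx{\mathbf{x}}
\def\zz{\mathbf{z}}
\def\BB{\mathbf{B}}
\def\GG{\mathbf{G}}
\def\II{\mathbf{I}}
\def\MM{\mathbf{M}}
\def\XX{\mathbf{X}}
\def\ZZ{\mathbf{Z}}

\title{Which Latent Interaction Models Can Be Recovered From Factor Score Regression? A Complete Graphical Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

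\begin{document}
\maketitle

\begin{abstract}
Bias-corrected factor score regression (FSR) inverts the binding function, which sends the structural parameters to the limit of the naive FSR estimates. Invertibility has been verified in models where either the structural regression or the measurement model is linear. We study the case in which neither is. A linearly measured outcome depends on products and squares of correlated normal predictors, and the predictors have nonlinear monotone scores, such as those of item response theory. We determine exactly which sets of second-order terms give an invertible binding function for all such scores and all latent correlations. There are three types: models containing the square of every interacting predictor, models organized around one squared moderator, and models with a single product. For every other model, and almost every choice of two-parameter logistic items, some nonsingular correlation matrix gives distinct structural models the same FSR limit. With suitably chosen items, this happens arbitrarily close to independence of the predictors. Adding squared terms removes the problem and yields a globally unique, $\sqrt n$-consistent estimator.

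\medskip
\noindent\textit{Keywords:} factor score regression, latent moderation, item response theory, indirect inference, identification, Stein's lemma
\end{abstract}

\section{Introduction}

Many psychological theories state that the effect of one construct depends on the level of another. Such theories are expressed by regressions containing products and squares of latent variables (LVs). The predictors are often measured by short tests of discrete items, whose scores have floors and ceilings and are therefore nonlinear in the LVs. The likelihood of the full model involves an integral over all predictors, so it is tempting to run the regression on the scores. This practice, factor score regression (FSR), is biased, and nonlinear scores are known to distort interactions \citep{BusemeyerJones1983,KangWaller2005}.

\citet{Liu2026a} proposed a general remedy: find the structural parameters under which FSR would be expected to return the estimates that it did return. Their $\sqrt n$-consistency result assumes that the map being inverted has a nonsingular Jacobian. The revised version of their paper \citep{Liu2026b} recognizes this map as the \emph{binding function} of indirect inference \citep{Gourieroux1993} and gives sufficient conditions for local and global identification. It verifies them for selected scoring rules in two settings: latent moderation with linear measurement models, and linear latent regression with item response theory (IRT) measurement models. In each setting, one of the two model components is linear.

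We ask what happens when the two nonlinearities meet. Which latent regressions with products and squares can be corrected \emph{whatever} the tests and the latent correlations are? The difficulty is that a product of two nonlinear scores responds to the two latent squares as well as to the latent product. With several terms in the model, these responses may cancel.

We answer the question completely for normal predictors and a linearly measured outcome. The answer depends only on the graph of second-order terms, and it is not monotone in the size of the model. The single interaction $\eta_1\eta_2$ can always be corrected. The pair $\eta_1\eta_2,\eta_1\eta_3$ cannot, but it can once $\eta_1^2$ is added. Every model obeys a dichotomy: either the binding function is globally invertible for all admissible scores, or it fails to be invertible for almost all two-parameter logistic (2PL) tests. To our knowledge, neither half was previously known for models that contain products.

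We first set up the model and review related work. We then reduce invertibility to a determinant of covariances among quadratic forms and prove the classification. An algorithm that is valid for every model follows, together with examples and a discussion of limitations. All results are analytical.

\section{Statistical Framework}

\subsection{Quadratic Latent Regression With Nonlinear Scores}

Let $\eeta=(\eta_1,\dots,\eta_d)\t\sim\sN(\mathbf 0,\PPhi)$, where $\PPhi=(\phi_{jk})$ belongs to the convex set $\cC$ of positive definite correlation matrices. The second-order terms are listed in a set $T$ of unordered pairs $jk$, with $j=k$ allowed. Thus $T$ is a graph with an edge for each product and a loop for each square. Write $X_{jk}=\eta_j\eta_k$, $\XX=(X_t)_{t\in T}$, and $\xx=(1,\eeta\t,\XX\t)\t$. The structural model is
\[
\eta_0=\bbeta\t\xx+\zeta,\qquad \zeta\sim\sN(0,\psi)\text{ independent of }\eeta,\quad\psi>0.
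\]
The focal parameters are $\pphi=(\PPhi,\bbeta,\psi)$, and the measurement parameters form the nuisance vector $\nnu$.

The outcome score is $S_0=\eta_0+\varepsilon_0$, where $\varepsilon_0$ has mean zero and variance $\sigma_0^2$ and is independent of everything else. A Bartlett score from a linear factor model has this form. The predictor scores $S_1,\dots,S_d$ are independent given $(\eeta,\zeta)$, and the conditional law of $S_j$ depends only on $\eta_j$. Put
\[
f_j(x)=\ex(S_j\mid\eta_j=x),\qquad g_j(x)=\ex(S_j^2\mid\eta_j=x).
\]
Inside expectations, these functions and their derivatives are evaluated at $\eta_j$. We call the scores \emph{admissible} if two conditions hold.
\begin{enumerate}[label=(A\arabic*)]
\item Each $S_j$ has finite moments of all orders, $f_j$ and $g_j$ have two continuous derivatives of at most polynomial growth, and $f_j'>0$.
\item If $jj\in T$, then $\delta_j=\ex f_j'\,\ex g_j''-\ex f_j''\,\ex g_j'\ne0$.
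\end{enumerate}
Condition (A2) says that a quadratic regression on $S_j$ alone can distinguish $\eta_j^2$ from $\eta_j$. Equation \ref{eq:factor} below shows that it cannot be omitted.

Our main example is a \emph{2PL test}. It consists of at least two locally independent binary items $Y_i$ with $\Pr(Y_i=1\mid\eta_j=x)=F(\alpha_i+\gamma_ix)$, where $F$ is the logistic function and $\gamma_i>0$. It is scored by the summed score or by the expected a posteriori (EAP) score under a standard normal prior. ``Almost all'' item parameters means all outside a relatively closed set of Lebesgue measure zero.

We use the following fact twice. The expectation over $x\sim\sN(0,1)$ of a polynomial in $x$, the item response functions, and their derivatives is real analytic in the item parameters. Indeed, for complex $(\alpha,\gamma)$ near a real point with $\gamma>0$, the number $\alpha+\gamma x$ stays a fixed distance from the poles of $F$ for all real $x$. EAP values are ratios of such expectations and are also analytic. A real analytic function on a connected open set is either identically zero or nonzero almost everywhere \citep{Mityagin2020}.

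\begin{lem}\label{lem:2pl}
Both scores of a 2PL test satisfy (A1). The EAP score always satisfies (A2). The summed score satisfies (A2) when the slopes are equal, and for almost all item parameters.
\end{lem}
\begin{proof}
The statistic $U=\sum_i\gamma_iY_i$ takes at least three values, and $\Pr(U=u\mid x)\propto c(u)e^{ux}$. The EAP score is a strictly increasing function $s(U)$, as is the summed score when the slopes are equal. For either score and any slopes, $f'(x)=\cov(S,U\mid x)>0$, and all derivatives of $f$ and $g$ are bounded. This gives (A1).

Let $S=s(U)$, and suppose that $\delta=0$. Then there is a monic quadratic $q$ such that $\bar q(x)=\ex[q(S)\mid x]$ satisfies $\ex\bar q=\ex\bar q'=\ex\bar q''=0$. By integration by parts, $\bar q$ is orthogonal to all polynomials of degree at most two. The sequence $q(s(u))$ is not identically zero and changes sign at most twice. An exponential sum has no more real zeros than its coefficients have sign changes \citep[Descartes' rule; see][]{Karlin1968}. Hence $\bar q$ has at most two zeros, and some polynomial of degree at most two has the same sign almost everywhere. This is a contradiction. The last assertion follows by analyticity.
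\end{proof}

\subsection{Factor Score Regression and Its Binding Function}

Form $\zz$ from $\xx$ by replacing each $\eta_j$ with $S_j$, and let $\GG=\ex\zz\zz\t$ and $\MM=\ex\zz\xx\t$. Naive FSR computes the covariances among the predictor scores, the ordinary least squares (OLS) coefficients of $S_0$ on $\zz$, and the residual variance. Their limits make up the binding function
\begin{equation}\label{eq:bind}
\hh(\pphi;\nnu)=\Big(\{\cov(S_j,S_k)\}_{j<k},\ \ \GG^{-1}\MM\bbeta,\ \ \psi+\sigma_0^2+\bbeta\t(\ex\xx\xx\t-\MM\t\GG^{-1}\MM)\bbeta\Big).
\end{equation}
Remark \ref{rem:G} confirms that $\GG$ is invertible. Score correlations could replace the covariances, since the variances of the predictor scores do not involve $\pphi$.

The covariance of $S_j$ and $S_k$ depends on $\pphi$ only through $\phi_{jk}$, with derivative $\ex f_j'f_k'>0$ \citep{Price1958}. The first component of $\hh$ therefore determines $\PPhi$, as in the usual matching of correlations for transformed normal variables \citep{CarioNelson1997}. If $\MM$ is nonsingular, the second component then determines $\bbeta$ and the third determines $\psi$. The Jacobian of $\hh$ is block triangular and is nonsingular exactly when $\MM$ is. Conversely, suppose that $\MM\mathbf c=\mathbf 0$ with $\mathbf c\neq\mathbf 0$. We can then move $\bbeta$ a short distance along $\mathbf c$, adjust $\psi$, and leave $\hh$ unchanged.

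We therefore call $T$ \emph{correctable} if $\MM$ is nonsingular for every $\PPhi\in\cC$ and all admissible scores. Equivalently, $\hh(\cdot;\nnu)$ is always one-to-one with a nonsingular Jacobian.

\subsection{Existing Results on Interactions Among Scores}

When the measurement model is linear, moments of the scores can be corrected explicitly. \citet{Croon2002} did so for linear regressions, and \citet{WallAmemiya2000} and \citet{Rosseel2025} for polynomial regressions. Pseudo maximum likelihood \citep{KuhaBakk2025} accommodates nonlinear measurement, but it returns to the item responses and the full likelihood. \citet{Liu2026b} showed by example that nonlinear transformations of scores can give the binding equation several solutions. They emphasized that the regularity conditions need to be checked for each model and scoring rule.

The confounding of products with squares also has a long history. \citet{LubinskiHumphreys1990} and \citet{Ganzach1997} recommended adding squares to moderated regressions, because an omitted curvilinear effect can pass for an interaction; see \citet{Shepperd1991} for objections. \citet{MaxwellDelaney1993} showed that median splits of correlated predictors can turn a quadratic effect into a spurious interaction. Those studies concern misleading naive estimates. Our question is whether the naive estimates can be undone when the latent model is correctly specified.

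\section{A Graphical Criterion for Bias Correction}

\subsection{How Products of Scores Leak Into Squares}

The idea is to recenter the scores in each product so that the product is uncorrelated with every LV. The recentered product then behaves like the latent product plus multiples of the two latent squares. For $j\ne k$, define
\[
a_j=\ex f_j',\qquad b_{jk}=\ex f_j'f_k',\qquad c_{jk}=\frac{\ex f_j'f_k}{a_j},\qquad
r_{jk}=\frac{\ex[f_j''(f_k-c_{jk})]}{2b_{jk}},
\]
and put $b_{jj}=\delta_j/(2a_j)$. We call $r_{jk}$ the \emph{leakage} of the product $jk$ into $\eta_j^2$. It is unchanged by increasing affine transformations of the scores. Let
\[
Z_{jk}=\eta_j\eta_k+r_{jk}\eta_j^2+r_{kj}\eta_k^2\quad(j\ne k),\qquad Z_{jj}=\eta_j^2,\qquad \ZZ=(Z_t)_{t\in T},
\]
and define
\[
D_T(\PPhi)=\det\cov(\ZZ,\XX),\qquad D_T^0(\PPhi)=\det\cov(\XX,\XX).
\]
An empty determinant equals one. Both functions are also defined at singular correlation matrices, and $D^0_T>0$ on $\cC$.

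The proof below uses Stein's identities \citep{Stein1981} in the way familiar from principal Hessian directions \citep{Li1992}. For twice continuously differentiable $w$ with derivatives of polynomial growth,
\begin{equation}\label{eq:stein}
\cov(\eeta,w(\eeta))=\PPhi\,\ex\nabla w,\qquad \cov(\eeta\eeta\t,w(\eeta))=\PPhi(\ex\nabla^2w)\PPhi.
\end{equation}

\begin{prop}\label{prop:leak}
Under (A1), for every $\PPhi\in\cC$,
\begin{equation}\label{eq:factor}
\det\MM=\det\PPhi\ \prod_{j=1}^da_j\ \prod_{t\in T}b_t\ \cdot D_T(\PPhi).
\end{equation}
Moreover, $r_{jk}$ is a continuous function of $\rho=\phi_{jk}\in[-1,1]$ alone, $r_{jk}(0)=0$, and
\begin{equation}\label{eq:key}
\rho\,[\rho+2r_{jk}(\rho)]>0\qquad\text{for }\rho\ne0.
\end{equation}
\end{prop}
\begin{proof}
Put $W_{jk}=(S_j-c_{kj})(S_k-c_{jk})$ for $j\ne k$, and $W_{jj}=S_j^2-(\ex g_j'/a_j)S_j$. Let $w_t(\eeta)=\ex(W_t\mid\eeta)$. The constants are chosen so that $\ex\nabla w_t=\mathbf 0$, and differentiating again gives
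\[
\tfrac12\eeta\t(\ex\nabla^2w_t)\eeta=b_tZ_t.
\]
By Equation \ref{eq:stein}, $\cov(W_t,\eeta)=\mathbf 0$ and $\cov(W_t,\XX)=b_t\cov(Z_t,\XX)$. In $\zz$, replace each second-order term by $W_t$. Then center the nonconstant entries of $\zz$ and $\xx$. These changes are unit triangular. They make $\MM$ block triangular, with diagonal blocks $1$, $\mathrm{diag}(a_j)\PPhi$, and $\mathrm{diag}(b_t)\cov(\ZZ,\XX)$. Equation \ref{eq:factor} follows.

Continuity follows from dominated convergence. At $\rho=0$ we have $c_{jk}=\ex f_k$, so $r_{jk}=0$. The first identity in Equation \ref{eq:stein} gives
\begin{equation}\label{eq:tilt}
b_{jk}(\rho+2r_{jk})=\ex[\eta_jf_j'(f_k-c_{jk})].
\end{equation}
Let $\tilde f(x)=\ex(f_k\mid\eta_j=x)$, and give $x$ the density equal to the standard normal density times $f_j'(x)/a_j$. Under this law, $\tilde f(x)$ has mean $c_{jk}$, so the right side of Equation \ref{eq:tilt} is $a_j\cov(x,\tilde f(x))$. The function $\tilde f$ is strictly increasing if $\rho>0$ and strictly decreasing if $\rho<0$. The covariance therefore has the sign of $\rho$.
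\end{proof}

\begin{rem}\label{rem:G}
For admissible scores, $\MM$ is singular exactly when $D_T=0$. Linear scores have no leakage, so $D_T=D_T^0>0$ for every graph. For any scores, $D_T(\II)=D_T^0(\II)>0$. In particular, the entries of $\zz$ are linearly independent when $\PPhi=\II$. The law of the scores has the same null sets for all $\PPhi\in\cC$, so $\GG$ is always positive definite.
\end{rem}

\subsection{The Classification}

A predictor is \emph{active} if it occurs in some term of $T$, \emph{squared} if its square is in $T$, and \emph{bare} if it is active but not squared. Two distinct predictors are \emph{partners} if their product is in $T$. Inactive predictors have main effects only, and any number of them is allowed. We distinguish three types of graph.
\begin{description}
\item[Type I.] No predictor is bare.
\item[Type II.] Some squared predictor $m$ is a partner of every other active predictor, and is the only partner of each bare predictor.
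\item[Type III.] $T$ consists of a single product.
\end{description}

\begin{prop}\label{prop:main}
A graph $T$ is correctable if and only if it is of Type I, II, or III. More precisely:
\begin{enumerate}[label=(\alph*)]
\item For all admissible scores and all $\PPhi\in\cC$, the three types satisfy, respectively,
\[
D_T=D_T^0,\qquad D_T\ge D_T^0\prod_{k\text{ bare}}(1-\phi_{mk}^2),\qquad D_{\{jk\}}\ge1-\phi_{jk}^2.
\]
\item Let $T$ be of none of these types. Measure each predictor by a 2PL test, with any fixed test lengths and any assignment of summed or EAP scoring. For almost all item parameters, $D_T$ takes both signs on $\cC$, and hence vanishes somewhere in $\cC$.
\item For such a $T$, every neighborhood of $\II$ contains a $\PPhi\in\cC$ at which $D_T=0$ for the summed scores of some four-item 2PL tests with equal slopes within each test.
\end{enumerate}
\end{prop}

We treat quadratic forms in centered normal variables as vectors, with covariance as the inner product. Recall that
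\[
\cov(\ell_1\ell_2,\ell_3\ell_4)=\cov(\ell_1,\ell_3)\cov(\ell_2,\ell_4)+\cov(\ell_1,\ell_4)\cov(\ell_2,\ell_3)
\]
for linear forms $\ell_i$. In particular, for $j\ne k$ and any linear form $\ell$,
\begin{equation}\label{eq:star}
\cov(Z_{jk},\eta_j\ell)=(\phi_{jk}+2r_{jk})\cov(\eta_j,\ell)+(1+2\phi_{jk}r_{kj})\cov(\eta_k,\ell).
\end{equation}
Next, let $T_0\subseteq T$ with $D_{T_0}\ne0$. Let $Q$ subtract from a form the unique combination of $\{X_t:t\in T_0\}$ that leaves it uncorrelated with $\{Z_t:t\in T_0\}$. The Schur complement formula reads
\begin{equation}\label{eq:schur}
D_T=D_{T_0}\det[\cov(Z_s,QX_t)]_{s,t\in T\setminus T_0}.
\end{equation}
The map $Q$ depends continuously on the spans of these two sets of forms. When the spans coincide, it is the orthogonal projection onto their complement.

\begin{proof}[Proof of part (a)]
In Type I, every leaked square is itself an entry of $\XX$. Thus $\ZZ$ is a unit triangular transform of $\XX$, and $D_T=D_T^0$.

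In Type II, let $T_0$ contain the terms that involve only squared predictors. It is of Type I, so its two spans coincide. For bare $l$, let $e_l$ be the residual from regressing $\eta_l$ on the squared predictors. Since $m$ is squared and is a partner of all the others, $\eta_m(\eta_l-e_l)$ lies in the common span. The form $\eta_me_l$ is orthogonal to that span, so $QX_{ml}=\eta_me_l$. For bare $k$ and $l$, Equation \ref{eq:star} gives
\[
\cov(Z_{mk},QX_{ml})=(1+2\phi_{mk}r_{km})\cov(e_k,e_l).
\]
Applying Equation \ref{eq:schur} with and without leakage yields
\[
D_T=D_T^0\prod_{k\text{ bare}}(1+2\phi_{mk}r_{km}).
\]
By Equation \ref{eq:key}, each factor is at least $1-\phi_{mk}^2$.

In Type III, take $\ell=\eta_k$ in Equation \ref{eq:star} and write $\rho=\phi_{jk}$. Then
\[
D_T=1-\rho^2+\rho(\rho+2r_{jk})+\rho(\rho+2r_{kj})\ge1-\rho^2.\qedhere
\]
\end{proof}

The converse needs two preparations. The first reduces all remaining graphs to a short list. For a set $J$ of predictors, let $T[J]$ contain the terms of $T$ that involve only predictors in $J$.

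\begin{lem}\label{lem:obs}
If $T$ is not of Type I, II, or III, then some $T[J]$ is, after relabeling, one of
\begin{gather*}
O_1=\{12,13\}\cup T_0\ \text{ with }T_0\subseteq\{22,23,33\},\qquad O_2=\{12,33\},\qquad O_3=\{12,34\},\\
O_4=\{11,12,33\},\qquad O_5=\{11,12,13,33,34\}.
\end{gather*}
\end{lem}
\begin{proof}
A bare predictor with two partners gives $O_1$. Assume from now on that each bare predictor has exactly one partner.

Suppose that two bare predictors are partners. Since $T$ is not of Type III, it has a term involving neither of them. If $T$ contains a square, we obtain $O_2$. If it contains none, we obtain $O_3$.

Otherwise, the partner of every bare predictor is squared. Since $T$ is not of Type I, there is a bare predictor $2$, with squared partner $1$. If some other squared predictor $3$ is not a partner of $1$, we obtain $O_4$. If there is no such predictor, then, since $T$ is not of Type II, some bare predictor $4$ has a squared partner $3\ne1$. This gives $O_5$.
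\end{proof}

The second preparation excludes coincidences among the leakages. Put $K_{jk}=1+2r_{jk}(1)$, which is positive by Equation \ref{eq:key}.

\begin{lem}\label{lem:gen}
In the setting of Proposition \ref{prop:main}(b), for almost all item parameters and all distinct $j,k,l$,
\begin{equation}\label{eq:gen}
K_{jk}\ne1,\qquad K_{jk}\ne K_{kj},\qquad K_{jk}\ne K_{jl},\qquad K_{jk}K_{lj}\ne K_{jl}K_{kj}.
\end{equation}
\end{lem}
\begin{proof}
By Equation \ref{eq:tilt} at $\rho=1$,
\[
K_{jk}=\frac{\ex[(x-\mu_j)f_j'(x)f_k(x)]}{\ex[f_j'(x)f_k'(x)]},\qquad \mu_j=\frac{\ex[xf_j'(x)]}{a_j},\qquad x\sim\sN(0,1).
\]
This is analytic in the item parameters. It therefore suffices to verify Equation \ref{eq:gen} at one limit of 2PL tests.

Set all intercepts to zero, and let all but one slope in each test tend to zero. Under either scoring rule, $f$ tends to an increasing affine function of $F(\gamma x)$, where $\gamma$ is the remaining slope. Let the remaining slope of test $k$ also tend to zero, so that after rescaling $f_k(x)=x$. These limits pass through the expectations by dominated convergence. Finally, take $f_j=f_l=F(\gamma x)$. Then $K_{kj}=1$ and $K_{jl}=K_{lj}$, while as $\gamma\to\infty$,
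\[
\gamma^2K_{jk}\to\int z^2F'(z)\,dz=\frac{\pi^2}3,\qquad
\gamma^2K_{jl}\to\frac{\int zF(z)F'(z)\,dz}{\int F'(z)^2\,dz}=\frac{1/2}{1/6}=3.
\]
All four inequalities hold for large $\gamma$.
\end{proof}

\begin{proof}[Proof of part (b)]
Fix item parameters for which the scores are admissible and Equation \ref{eq:gen} holds. Since $D_T(\II)>0$, we need only find a negative value.

Two reductions apply. First, make the predictors outside $J$ independent of each other and of those in $J$. Every term outside $T[J]$ then has no leakage and is uncorrelated with all quadratic forms in the predictors of $J$. Hence $D_T$ is a positive multiple of $D_{T[J]}$, and we may assume that $T$ is one of the graphs in Lemma \ref{lem:obs}. Second, by continuity, a negative value at a singular correlation matrix suffices. Below, $e,u,v$ are independent standard normal variables.

\emph{Case $O_1$.} Label the predictors so that $33\in T_0$ only if $22\in T_0$. Fix $\rho\in(0,1)$, and put
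\[
\sigma=\sqrt{(1-\rho^2)/2},\quad \xi=\sigma(u+v),\quad \eta_1=\rho e+\xi,\quad \eta_2=e,\quad \eta_3=e\cos\epsilon+u\sin\epsilon.
\]
For small $\epsilon\ne0$, we have $\PPhi\in\cC$. Every possible $T_0$ is of Type I, II, or III, so $D_{T_0}>0$.

Let $\cV$ be the span of the first $|T_0|$ of the forms $e^2,eu,u^2$. As $\epsilon\to0$, both spans belonging to $T_0$ converge to $\cV$. This is immediate when $T_0$ is empty, $\{22\}$, or $\{22,23,33\}$. In the other three cases:
\begin{itemize}
\item for $T_0=\{23\}$, $X_{23}\to e^2$ and $Z_{23}\to\frac12(K_{23}+K_{32})e^2$;
\item for $T_0=\{22,33\}$, $\eta_3^2/\epsilon\to2eu$ modulo $e^2$;
\item for $T_0=\{22,23\}$, $X_{23}/\epsilon\to eu$ and $Z_{23}/\epsilon\to K_{32}\,eu$ modulo $e^2$.
\end{itemize}
Thus $Q$ converges to the orthogonal projection $Q_0$ onto $\cV^\perp$. Since $X_{13}=X_{12}\cos\epsilon+\eta_1u\sin\epsilon$, Equation \ref{eq:schur} gives
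\[
\frac{D_T}{D_{T_0}\sin\epsilon}\longrightarrow L=\det\cov\big((Z_{12},Z_{13}),\ (Q_0(\eta_1e),Q_0(\eta_1u))\big).
\]
The right side is evaluated at $\epsilon=0$, where $\phi_{12}=\phi_{13}=\rho$. If $L\ne0$, then $D_T$ has opposite signs at $\pm\epsilon$, and we are done.

If $T_0$ is empty, Equation \ref{eq:star} gives
\[
L/\sigma=(1+2\rho r_{21})(\rho+2r_{13})-(1+2\rho r_{31})(\rho+2r_{12}).
\]
As $\rho\to1$, this tends to $K_{21}K_{13}-K_{31}K_{12}\ne0$.

If $T_0$ is not empty, then $e^2\in\cV$. Modulo $e^2$, we have $\eta_1e\equiv e\xi$ and
\[
Z_{1k}\equiv(1+2\rho r_{1k})\,e\xi+r_{1k}\,\xi^2,\qquad k=2,3.
\]
The determinant of these coefficients is $r_{13}-r_{12}$. The six monomials in $e,u,v$ are orthogonal, and $Q_0$ deletes some of $e^2,eu,u^2$. In particular, $\xi^2$ is orthogonal to $Q_0(e\xi)$ and to $Q_0(eu)$. Therefore
\[
L=(r_{13}-r_{12})\ \var(Q_0(e\xi))\ \cov(\xi^2,Q_0(\xi u)).
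\]
The last two factors are at least $\sigma^2$ and $2\sigma^3$. The first is nonzero for $\rho$ near one, because $K_{12}\ne K_{13}$.

\emph{Cases $O_2$ and $O_3$.} For $O_2$, let $\eta_1,\eta_2,\eta_3$ be the standardized versions of $e+\epsilon u$, $e-\epsilon u$, and $e+\epsilon yu$. Use the orthogonal basis $(e^2,eu,u^2)$, whose variances are $(2,1,2)$. Apart from positive factors tending to one, the coordinates are
\begin{gather*}
X_{12}=(1,\,0,\,-\epsilon^2),\qquad X_{33}=Z_{33}=(1,\,2\epsilon y,\,\epsilon^2y^2),\\
Z_{12}=\big(1+r_{12}+r_{21},\ 2\epsilon(r_{12}-r_{21}),\ O(\epsilon^2)\big).
\end{gather*}
The Cauchy--Binet formula yields, as $\epsilon\to0$,
\[
D_T/\epsilon^2\longrightarrow4y\,[(K_{12}+K_{21})y-(K_{12}-K_{21})].
\]
Since $K_{12}\ne K_{21}$, this is negative for some $y$. For $O_3$, take $\eta_4=\eta_3$. Then $X_{34}=\eta_3^2$ and $Z_{34}=\frac12(K_{34}+K_{43})\eta_3^2$, so the determinant is a positive multiple of the preceding one.

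\emph{Cases $O_4$ and $O_5$.} Fix $\rho\in(-1,1)$ and a real $y$. Let $\eta_1$, $e$, and $\eta_4$ be independent. Put $\eta_2=\rho\eta_1+\sigma e$ for $O_4$ and $\eta_2=\rho\eta_1+\sigma(e+\eta_4)$ for $O_5$, with $\sigma>0$ chosen to give unit variance. Let $\eta_3$ be the standardized version of $(\rho-y)\eta_1+\sigma e$.

For $O_4$, we then have $\eta_2=y\eta_1+s\eta_3$ with $s>0$. Modulo $\eta_1^2$ and $\eta_3^2$,
\[
X_{12}\equiv s\eta_1\eta_3,\qquad \eta_2^2\equiv2yX_{12}.
\]
For $O_5$, we have $\eta_2=y\eta_1+s\eta_3+\sigma\eta_4$, and $Z_{34}=X_{34}$ because $\phi_{34}=0$. Modulo the four terms other than $X_{12}$,
\[
X_{12}\equiv\sigma\eta_1\eta_4,\qquad \eta_2^2\equiv2yX_{12}+\sigma^2\eta_4^2,
\]
and $\eta_4^2$ is orthogonal to all of $\XX$. In both cases, the entries of $\XX$ are linearly independent, and all leakage other than $r_{21}$ is removed by row operations. Hence
\[
D_T=D_T^0\,[1+2y\,r_{21}(\rho)],\qquad D_T^0>0.
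\]
Since $K_{21}\ne1$, we can choose $\rho$ with $r_{21}(\rho)\ne0$. Taking $y=-1/r_{21}(\rho)$ gives $D_T<0$.
\end{proof}

\begin{proof}[Proof of part (c)]
Let $j$ be bare and let $k$ be a partner of $j$. For each partner $l$ of $j$, write $\omega_{jl}(\PPhi)$ for the coefficient of $X_{jl}$ in the linear regression of $\eta_j^2$ on $\XX$. We first show that
\begin{equation}\label{eq:supp}
\PPhi\in\cC\ \text{ and }\ \phi_{jk}\,\omega_{jk}(\PPhi)<0\quad\Longrightarrow\quad D_T(\PPhi)<0\text{ for some tests of the stated kind.}
\end{equation}
Give each test $l$ four items with a common slope $\gamma_l$. In test $j$, let two intercepts be $A$ and two be $-A$. In every other test, let all intercepts be $-A$. The scores are admissible by Lemma \ref{lem:2pl}. As $A\to\infty$,
\[
e^A(f_j(x)-2)/4\to\sinh(\gamma_jx),\qquad e^Af_l(x)/4\to e^{\gamma_lx}\quad(l\ne j).
\]
The first two derivatives also converge, and all are dominated by exponentials, so the leakages converge. In the limit, $f_l''=\gamma_lf_l'$ for $l\neq j$, so nothing leaks into $\eta_l^2$. The normal moment generating function gives
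\[
r_{jl}=\frac{\gamma_j}{2\gamma_l}\tanh(\gamma_j\gamma_l\phi_{jl}).
\]
Thus $\cov(\ZZ,\XX)$ is a rank-one update of $\cov(\XX,\XX)$, and $D_T/D_T^0=1+\sum_lr_{jl}\omega_{jl}$, with the sum taken over the partners of $j$. Take $\gamma_j=\gamma$, $\gamma_k=1/\gamma$, and $\gamma_l=\gamma^2$ for all other $l$. Then
\[
D_T/D_T^0=1+\tfrac12\gamma^2\,\omega_{jk}\tanh\phi_{jk}+O(1/\gamma),
\]
which is negative for large $\gamma$. A large finite $A$ proves Equation \ref{eq:supp}.

As in part (b), we may assume that $T$ is a graph from Lemma \ref{lem:obs}. Each of these has a bare $j$, a partner $k$, and a possibly singular correlation matrix at which $\phi_{jk}=0$, $D_T^0>0$, and $\omega_{jk}\ne0$:
\begin{itemize}
\item For $O_1$, take $\phi_{12}=0$ and $\phi_{13}=\phi_{23}=\epsilon$. Then $\cov(\XX,\XX)$ is diagonal up to $O(\epsilon)$. In the regression of $\eta_1^2$, we have $\omega_{13}=2\epsilon+O(\epsilon^2)$, and the other coefficients are $O(\epsilon^2)$. The normal equation for $X_{12}$ is $\omega_{12}+\epsilon\omega_{13}+O(\epsilon^3)=0$, so $\omega_{12}=-2\epsilon^2+O(\epsilon^3)$.
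\item For $O_2$ and $O_3$, take $\eta_1$ and $\eta_2$ independent and $\eta_3=\eta_4=(\eta_1+\eta_2)/\sqrt2$. The projection of $\eta_2^2$ is $(\eta_1^2+\eta_2^2)/2=\eta_3^2-\eta_1\eta_2$, so $\omega_{21}=-1$.
\item For $O_4$ and $O_5$, the construction in part (b) with $\rho=0$ and $y=1$ gives $\omega_{21}=2$.
\end{itemize}
By Cramer's rule, $D_T^0\omega_{jk}$ is a polynomial in the correlations. It does not vanish identically on the hyperplane $\phi_{jk}=0$, so it is nonzero at points of that hyperplane arbitrarily close to $\II$. From such a point, move $\phi_{jk}$ slightly in the direction opposite to the sign of $\omega_{jk}$. Equation \ref{eq:supp} gives tests for which $D_T<0$ there. For those tests, $D_T$ vanishes on the segment joining this matrix to $\II$.
\end{proof}

\section{Algorithm}

Every graph is contained in a correctable one, since adding the squares of the bare predictors gives Type I. The added terms have true coefficients of zero, but they must be estimated along with the others. Algorithm \ref{alg:fix} uses the triangular form of Equation \ref{eq:bind} to solve the binding equation of the enlarged model.

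\begin{algorithm}[t]
\caption{Bias Correction With Added Squares}\label{alg:fix}
\begin{algorithmic}[1]
\Require Scores, nuisance estimates $\hat\nnu$, and a graph $\bar T\supseteq T$ of Type I, II, or III
\State For each $j<k$, solve the monotone equation that matches $\cov(S_j,S_k)$ to its sample value, obtaining $\hat\PPhi$
\State Regress $S_0$ on the score terms of $\bar T$, obtaining $\hat\bbeta_{\rm OLS}$
\State Evaluate $\GG$ and $\MM$ for $\bar T$ at $(\hat\nnu,\hat\PPhi)$
\State Set $\hat\bbeta=\MM^{-1}\GG\hat\bbeta_{\rm OLS}$, and solve the last component of Equation \ref{eq:bind} for $\hat\psi$
\State Return $\hat\PPhi$, $\hat\psi$, and the entries of $\hat\bbeta$ that belong to the original model
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:rootn}
Let $T$ be arbitrary, and let $\hh$ be the binding function of a graph $\bar T\supseteq T$ of Type I, II, or III. Suppose that the scores are admissible for $\bar T$ for all $\nnu$ near the true $\nnu^*$, and that $\hh$ is continuously differentiable near the true $(\pphi^*,\nnu^*)$. Suppose also that $\hat\nnu$ and the naive estimates $\hat\hh$ are jointly asymptotically normal at rate $\sqrt n$ around $\nnu^*$ and $\hh(\pphi^*;\nnu^*)$. Then, whatever the value of $\pphi^*$, the equation $\hh(\pphi;\hat\nnu)=\hat\hh$ has exactly one solution in the whole parameter space with probability tending to one. This solution is $\sqrt n$-consistent and asymptotically normal.
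\end{prop}
\begin{proof}
By Propositions \ref{prop:leak} and \ref{prop:main}(a), the Jacobian in $\pphi$ is nonsingular. As in \citet[Proposition 1]{Liu2026a}, the implicit function theorem and the delta method give an asymptotically normal local solution. There is no other solution, because $\hh(\cdot;\hat\nnu)$ is one-to-one once $\hat\nnu$ is close to $\nnu^*$.
\end{proof}

\begin{rem}
The enlarged model is identified from the scores, and hence so is the original one. The failures in Proposition \ref{prop:main} therefore come from the choice of terms in the naive regression. The scores themselves carry the missing information.
\end{rem}

\begin{rem}
\citet{Liu2026a} invert the finite-sample mean of the naive estimator by a Robbins--Monro algorithm. This does not avoid the failure in Proposition \ref{prop:main}(b). Fix $\nnu$, and set the OLS estimate to zero when the design is singular. Its mean is $\BB_n(\PPhi)\bbeta$, with $\BB_n$ continuous. Given the predictor responses, the conditional mean of the estimate is a weighted least squares fit to finitely many response-pattern means. By the Cauchy--Binet formula, that fit is a convex combination of finitely many exact fits, so it is bounded uniformly in $n$. Bounded convergence gives $\BB_n\to\GG^{-1}\MM$. Thus $\det\BB_n$ also takes both signs for all large $n$.

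On the open set where $\det\BB_n<0$, the matrix has a real eigenvalue $-\lambda<0$. Run the algorithm with $\PPhi$ held fixed in this set and with positive learning rates $\tau_i$ satisfying $\sum_i\tau_i=\infty$. Along the corresponding left eigenvector, step $i$ multiplies the expected deviation from the solution by $1+\lambda\tau_i$. The expected iterates therefore diverge from almost every starting value.
\end{rem}

\section{Examples}

Table \ref{tab:ex} applies Proposition \ref{prop:main} to some common models. For two of them, the proofs give more explicit information.

\begin{table}[t]
\centering
\caption{Correctability of common latent regressions. All main effects are included.}\label{tab:ex}
\begin{tabular}{lll}
\toprule
Second-order terms & Correctable & Reason\\
\midrule
$\eta_1\eta_2$ & Yes & Type III\\
$\eta_1\eta_2,\ \eta_1^2$ & Yes & Type II\\
$\eta_1\eta_2,\ \eta_3^2$ & No & $O_2$\\
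$\eta_1\eta_2,\ \eta_3\eta_4$ & No & $O_3$\\
$\eta_1\eta_2,\ \eta_1\eta_3$ & No & $O_1$\\
$\eta_1\eta_2,\ \eta_1\eta_3,\ \eta_1^2$ & Yes & Type II\\
$\eta_1\eta_2,\ \eta_1\eta_3,\ \eta_2^2,\ \eta_3^2$ & No & $O_1$\\
$\eta_1\eta_2,\ \eta_1\eta_3,\ \eta_2\eta_3$ & No & $O_1$\\
All products and all squares & Yes & Type I\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Example 1: A Single Interaction}

Let $T=\{12\}$, which is the structural model of Study 2 in \citet{Liu2026a}, now with arbitrary admissible scores and any number of additional main effects. The proof of Proposition \ref{prop:leak} gives
\[
\beta_{12}=\frac{\cov\big(S_0,\ (S_1-c_{21})(S_2-c_{12})\big)}{b_{12}\,D_T}.
\]
The denominator is at least $b_{12}(1-\phi_{12}^2)>0$. The covariance in the numerator thus always has the sign of the latent interaction, however large the main effects are.

\subsection{Example 2: One Moderator and Several Predictors}

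Let $T=\{1k:k\in P\}$, where $1\notin P$, and let $\PPhi_P$ be the correlation matrix of the predictors in $P$. Let $\pi_k$ be the coefficients in the linear regression of the moderator $\eta_1$ on those predictors. Put $\kappa_k=\phi_{1k}+2r_{1k}$ and $\lambda_k=1+2\phi_{1k}r_{k1}>0$. By Equation \ref{eq:star}, $\cov(Z_{1k},X_{1l})=\kappa_k\phi_{1l}+\lambda_k\phi_{kl}$, so
\[
D_T=\det\PPhi_P\ \prod_{k\in P}\lambda_k\ \Big(1+\sum_{k\in P}\frac{\pi_k\kappa_k}{\lambda_k}\Big).
\]
Since $\kappa_k$ has the sign of $\phi_{1k}$, the determinant is positive for all admissible scores whenever $\pi_k\phi_{1k}\ge0$ for every $k$.

This condition is also necessary. The normal equations give $\omega_{1k}=2\pi_k/(1+R^2)$, where $R^2$ is the squared multiple correlation of $\eta_1$ with the predictors in $P$. If $\pi_k\phi_{1k}<0$ for some $k$, Equation \ref{eq:supp} supplies tests with $D_T<0$. Tests with slopes near zero have leakages near zero and hence $D_T>0$, so some intermediate tests have $D_T=0$.

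At a given $\PPhi$, this model can therefore be corrected for all admissible scores exactly when no coefficient $\pi_k$ is opposite in sign to the correlation $\phi_{1k}$. Such a reversal is the familiar phenomenon of net suppression. It occurs, for instance, at $\phi_{12}=.3$ and $\phi_{13}=\phi_{23}=.7$.

\section{Discussion}

We have determined which quadratic latent regressions can always be recovered from FSR when the predictor scores are nonlinear. Products of scores leak into latent squares, and monotonicity restricts the leakage through Equation \ref{eq:key}. That restriction guarantees invertibility for three types of graph. For all other graphs, almost every set of 2PL tests has a correlation matrix at which invertibility fails.

The result has two practical consequences. For the three types, the invertibility assumption of bias-corrected FSR no longer needs to be checked test by test, and the corrected estimate is globally unique. For the remaining models, there is a new reason to follow the old advice to include squares. It applies even when the true quadratic effects are known to be zero. The criterion also shows which squares are enough: with one moderator and many predictors, the square of the moderator suffices.

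Several limitations remain. First, the counterexamples establish existence and do not say how often trouble arises in practice. The matrices constructed in part (b) of Proposition \ref{prop:main} are nearly singular, and the items in part (c) are extreme. Nearly linear tests with a well-conditioned $\PPhi$ give $D_T/D_T^0$ close to one. This ratio requires only bivariate normal integrals, so it can be inspected before a model outside the three types is fitted.

Second, we assumed normal predictors, a separate test for each predictor, and a linearly measured outcome. A discrete outcome test makes the binding function nonlinear in $\bbeta$, and we have not settled global invertibility in that case. The classification for terms of degree three or higher is also open.

Third, estimating additional squared terms may cost precision. Using the extra score terms as overidentifying moments, with their latent coefficients fixed at zero, is a natural alternative whose finite-sample behavior deserves study.

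In sum, whether FSR with nonlinear scores is guaranteed to be correctable can be read from the list of products and squares before any data are collected. When the guarantee is absent, adding squares restores it.

\end{document}
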